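\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
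\newcommand{\Oh}{\mathrm{O}}
\newcommand{\nnz}{\mathrm{nnz}}

\title{A Short Proof for Online Spectral Approximation\\ in Random Order Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gohda and Kakimura showed that, when the rows of an $n\times d$ matrix arrive in random order, an online algorithm can select $\Oh(d\epsilon^{-2}\log n\log d)$ of them to form a $(1\pm\epsilon)$-spectral approximation, in nearly input-sparsity time and with small working memory.
We give a short proof of this theorem from the matrix Chernoff bound and the Johnson--Lindenstrauss lemma.
It needs neither a matrix martingale nor the high-probability uniform sampling theorem on which the original proof rests.
The main idea is to halve the matrix used for scoring rows after each block of the stream, so that sampling errors cannot accumulate.
The proof also gives slightly better time and memory bounds, and it places no upper bound on $n$.
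\end{abstract}

\section{Introduction}

\emph{Spectral approximation} extends the spectral sparsification of graphs~\cite{ST04} to general matrices.
Given $\A\in\R^{n\times d}$, one looks for a matrix $\tA$ with few rows such that
\[
(1-\epsilon)\A^\top\A\preceq\tA^\top\tA\preceq(1+\epsilon)\A^\top\A .
\]
Such an $\tA$ is a \emph{$(1\pm\epsilon)$-spectral approximation} for $\A$, and its number of rows is the \emph{approximation size}.
When all of $\A$ is available, sampling rows by their leverage scores gives size $\Oh(d\epsilon^{-2}\log d)$~\cite{SS11}.
In the \emph{online setting} of Cohen, Musco and Pachocki~\cite{CMP16}, each row must be either rescaled and kept, or rejected, at the moment it arrives.
In the \emph{online random order setting}, the rows moreover come from a fixed family and arrive in a uniformly random order.

\subsection{Our Results}

We give a simpler proof of the main theorem of Gohda and Kakimura~\cite[Theorem~1.3]{GK19}, which concerns the online random order setting.
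Throughout, $n,d\ge2$, and $\delta=d^{-\gamma}$ for an arbitrary fixed constant $\gamma\ge1$.
Implied constants depend only on $\gamma$.
We write $\nnz(\A)$ for the number of nonzero entries of $\A$, and $\omega$ for an exponent of matrix multiplication.

\paragraph{Online random order setting.}
We prove the theorem in the following form.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/2]$.
There is an online algorithm with the following property.
For every family of $n$ vectors in $\R^d$, all but a $\delta$ fraction of its orderings give a matrix $\A$ on which, with probability at least $1-\delta$, the algorithm
\begin{enumerate}
\item[\textup{(i)}] returns a $(1\pm\epsilon)$-spectral approximation for $\A$,
\item[\textup{(ii)}] writes $\Oh(d\epsilon^{-2}\log n\log d)$ rows to the output, and
\item[\textup{(iii)}] uses $\Oh(\nnz(\A)\log n+d^\omega\log^2n)$ time and $\Oh(d+\log n)$ rows of working memory.
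\end{enumerate}
\end{theorem}

This implies the statement in~\cite{GK19}, where the approximation size is the same, the time is $\Oh(\nnz(\A)\log n+(d^\omega+d^2\log n)\log^2n\log d)$, and the working memory is $\Oh(d\log n\log d)$ rows.
The proof there also assumes $n=\Oh(e^d)$, which we do not need.

Like Gohda and Kakimura, we cut the stream into blocks of doubling length and score all rows of a block against one matrix built from earlier samples.
Both proofs use independent row sampling and the Johnson--Lindenstrauss lemma.
Theirs has two further ingredients, and we remove both.

The first is a stopped matrix martingale, analyzed with the matrix Freedman inequality, which handles the dependence of scores on earlier samples.
One would rather apply the matrix Chernoff bound to each block separately, but then a constant-factor error compounds from block to block.
We instead \emph{halve the scoring matrix after every block}.
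This keeps it below $\A^\top\A$, so the scores remain overestimates.
Old blocks fade away, but the latest block keeps at least a quarter of its weight.
In a random order, the latest block alone is enough to make the next scores small.

The second ingredient is the high-probability uniform sampling theorem of Cohen \emph{et al.}~\cite{CLM15}, which bounds the sum of the scores.
Its proof goes through a coherence-reducing reweighting of the rows, constructed as the limit of an infinite iteration.
We prove the bound we need directly, from two symmetries of the random order (Lemma~\ref{lem:swap}).

\paragraph{Online setting.}
Our preliminaries also give the worst-case bound of~\cite[Theorem~1.1]{GK19} in a few lines.
The argument is essentially that of~\cite{CMP16}, and we include it for completeness.
Let $\A_i$ consist of the first $i$ rows of $\A\ne\bO$.
Let $\lambda$ be the smallest positive eigenvalue of any of the matrices $\A_i^\top\A_i$, and put $\mu(\A)=\|\A\|_2^2/\lambda$.

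\begin{theorem}\label{thm:online}
Let $\epsilon\in(0,1/2]$.
There is an online algorithm that, for every $\A$ of rank $r\ge1$, returns with probability at least $1-\delta$ a $(1\pm\epsilon)$-spectral approximation of size $\Oh((r\log\mu(\A)+r)\epsilon^{-2}\log d)$.
\end{theorem}

We do not revisit the barrier algorithm or the lower bounds of~\cite{GK19}.

\subsection{Related work}

Cohen \emph{et al.}~\cite{CLM15} observed that a random row has expected score at most $d/i$ against $i-1$ other random rows.
As noted in~\cite{CMP16}, this already gives the size in Theorem~\ref{thm:main} in expectation, but that remark provides neither the high-probability guarantee nor the running time.
Computing scores from a second, coarse sample is due to~\cite{CMP16}, and such a separation is also used in~\cite{GK19,WY23}.
Scaling a sample down to make it a one-sided approximation is standard (see~\cite{CLM15}).
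Our observation is that in a random order one can afford to rescale the entire history after every block.

Lemma~\ref{lem:swap} adapts the method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{ACSZ23}, who turn leave-one-out bounds into high-probability risk bounds for i.i.d.\ samples by conditioning both backward and forward in time.
In the forward step we use the standard exponential bound for conditionally symmetric variables (see de la Pe\~na~\cite{dlP99}), which works equally well for sampling without replacement.
Both steps are proved in full below.

For worst-case orders, Braverman \emph{et al.}~\cite{BDM20} give bounds in terms of an online condition number.
Goranci \emph{et al.}~\cite{GKP26} recently showed that online row sampling works even for adaptively chosen rows.
Their proof uses an extension of the matrix Freedman inequality, and for real inputs their size bound depends on the condition number.

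\subsection{Organization}

Section~\ref{sec:prelim} collects standard facts on sampling rows and computing scores.
Section~\ref{sec:online} proves Theorem~\ref{thm:online} and is not used later.
Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

The rows of $\A$ are $\va_1^\top,\dots,\va_n^\top$.
We abbreviate positive semidefinite to PSD and write $\M^+$ for the pseudo-inverse of $\M$.
Time counts exact operations on real numbers, including square roots, and a zero row contributes $1$ to $\nnz$.
Two $d\times d$ matrices are multiplied in $\Oh(d^\omega)$ time and $\Oh(d^2)$ space.
A row of memory holds $d$ numbers, as in~\cite{GK19}.

\subsection{Spectral Approximation}

\begin{theorem}[Matrix Chernoff Bound~\cite{Tro12}]\label{thm:chernoff}
Let $c>0$ and $\epsilon\in(0,1)$.
Let $\X_1,\dots,\X_m$ be independent random PSD matrices of a common order at most $d$, with $\X_j\preceq\I/c$ and $\sum_j\E\X_j=\I$.
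Then $(1-\epsilon)\I\preceq\sum_j\X_j\preceq(1+\epsilon)\I$ with probability at least $1-2de^{-c\epsilon^2/3}$.
\end{theorem}

We use it through the usual row sampling lemma, with a fixed summand as in~\cite{CMP16}.

\begin{lemma}[Row Sampling]\label{lem:sample}
Let $c>0$ and $\epsilon\in(0,1)$.
Let $\bG=\bH+\sum_j\va_j\va_j^\top$ with $\bH$ PSD, and let $u_j\ge0$ satisfy $\va_j\va_j^\top\preceq u_j\bG$.
Select each $j$ independently with probability $p_j=\min(cu_j,1)$, and let $\bS$ be the sum of $\va_j\va_j^\top/p_j$ over the selected $j$.
With probability at least $1-3de^{-c\epsilon^2/3}$,
\[
(1-\epsilon)\bG\preceq\bH+\bS\preceq(1+\epsilon)\bG
\]
and at most $c(1+2\sum_ju_j)$ indices are selected.
\end{lemma}

\begin{proof}
If $u_j=0$ then $\va_j=\mathbf0$, so $\E[\bH+\bS]=\bG$.
A summand with $p_j<1$ is at most $\bG/c$.
The other summands, including $\bH$, are deterministic and at most $\bG$, and we split each of them into $\lceil c\rceil$ equal parts.
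Now conjugate by $(\bG^+)^{1/2}$ and apply Theorem~\ref{thm:chernoff} on $\mathrm{Im}(\bG)$.
The number $N$ of selected indices satisfies $\E e^N\le\prod_j(1+2p_j)\le\exp(2c\sum_ju_j)$.
By Markov's inequality, the bound on $N$ fails with probability at most $e^{-c}$.
\end{proof}

\subsection{Relative Leverage Scores}

For a vector $\va$ and a PSD matrix $\M$, let $\rho(\va,\M)$ be the least $t\ge0$ with $\va\va^\top\preceq t\M$, or $\infty$ if there is none.
Diagonalizing $\M$ shows that $\rho(\va,\M)=\va^\top\M^+\va$ if $\va\in\mathrm{Im}(\M)$, and $\rho(\va,\M)=\infty$ otherwise.

\begin{definition}[Relative Leverage Score~\cite{CLM15,GK19}]
The \emph{score} of $\va$ against a PSD matrix $\bH$ is
\[
\tau(\va,\bH)=\rho(\va,\bH+\va\va^\top)=\va^\top(\bH+\va\va^\top)^+\va\in[0,1].
\]
\end{definition}

\begin{lemma}\label{lem:score}
Let $\bH,\bH'$ be PSD, and let $\tau=\tau(\va,\bH)$.
\begin{enumerate}
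\item[\textup{(i)}] If $\bH\preceq\kappa\bH'$ with $\kappa\ge1$, then $\tau(\va,\bH')\le\kappa\tau$.
\item[\textup{(ii)}] $\tau\le\min(\rho(\va,\bH),1)\le2\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $\va\va^\top\preceq\tau(\bH+\va\va^\top)\preceq\kappa\tau(\bH'+\va\va^\top)$.
In (ii), the first inequality is immediate, and so is the second when $\tau\ge1/2$.
When $\tau<1/2$, the relation $(1-\tau)\va\va^\top\preceq\tau\bH$ gives $\rho(\va,\bH)\le2\tau$.
\end{proof}

Scores can be estimated quickly by a random projection, as in~\cite{SS11,CLM15}.
We give the details because $\bH$ may be singular.

\begin{theorem}[Johnson--Lindenstrauss Lemma~\cite{Ach03}]\label{thm:jl}
Let $\bPi\in\R^{q\times d}$ have independent entries uniform in $\{\pm1/\sqrt q\}$.
For each $\vv\in\R^d$, we have $\frac12\|\vv\|^2\le\|\bPi\vv\|^2\le\frac32\|\vv\|^2$ with probability at least $1-2e^{-q/24}$.
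\end{theorem}

\begin{lemma}[Score Estimator]\label{lem:est}
Given a PSD matrix $\bH\in\R^{d\times d}$ and an integer $q\ge1$, one can build a random function $u\colon\R^d\to[0,1]$ in $\Oh(d^\omega+qd^2)$ time and $\Oh(d+q)$ rows of memory.
For each fixed $\va$, the value $u(\va)$ is computed in $\Oh(q\,\nnz(\va))$ time, and with probability at least $1-4e^{-q/24}$,
\[
\tau(\va,\bH)\le u(\va)\le6\tau(\va,\bH).
\]
\end{lemma}

\begin{proof}
First find an invertible $\T$ such that $\D=\T\bH\T^\top$ is diagonal with entries in $\{0,1\}$.
This is ordinary block elimination (cf.~\cite{BH74}).
Split $\bH$ into halves, find $\T_1$ and $\D_1$ for $\bH_{11}$ recursively, and put $\W=\T_1\bH_{12}$.
A zero diagonal entry of a PSD matrix lies in a zero row, so $\D_1\W=\W$.
Find $\T_2$ for the PSD Schur complement $\bH_{22}-\W^\top\W$ recursively, and take
\[
\T=\begin{pmatrix}\T_1&\bO\\-\T_2\W^\top\T_1&\T_2\end{pmatrix}.
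\]
There are two half-size calls and $\Oh(1)$ products, so the time is $\Oh(d^\omega)$.

Congruence preserves $\preceq$, so $\rho(\va,\bH)=\rho(\T\va,\D)$.
This is $\infty$ if $(\I-\D)\T\va\ne\mathbf0$, and $\|\T\va\|^2$ otherwise.
Accordingly, store $\bPi(\I-\D)\T$ and $\bPi\T$, and set
\[
u(\va)=\begin{cases}1&\text{if }\bPi(\I-\D)\T\va\ne\mathbf0,\\ \min(2\|\bPi\T\va\|^2,1)&\text{otherwise.}\end{cases}
\]
If the conclusion of Theorem~\ref{thm:jl} holds for both $(\I-\D)\T\va$ and $\T\va$, then $u(\va)$ lies between $\min(\rho(\va,\bH),1)$ and three times that value.
Apply Lemma~\ref{lem:score}(ii).
\end{proof}

\section{$(1\pm\epsilon)$-spectral approximation in an arbitrary order}\label{sec:online}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Maintain $\bG_i=\A_i^\top\A_i$ exactly, and sample as in Lemma~\ref{lem:sample} with $\bH=\bO$, $u_i=\va_i^\top\bG_i^+\va_i$ and $c=3\epsilon^{-2}\log(3d/\delta)$.
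The lemma applies because $\va_i\va_i^\top\preceq u_i\bG_i\preceq u_i\A^\top\A$.
To bound the size, put $\M_i=\bG_i+\lambda\I$.
Since $\va_i\in\mathrm{Im}(\bG_i)$ and the positive eigenvalues of $\bG_i$ are at least $\lambda$,
\[
\frac{u_i}2\le\va_i^\top\M_i^{-1}\va_i=1-\frac{\det\M_{i-1}}{\det\M_i}\le\log\frac{\det\M_i}{\det\M_{i-1}} .
\]
Hence $\sum_iu_i\le2\log\det(\I+\A^\top\A/\lambda)\le2r\log(1+\mu(\A))$.
\end{proof}

\section{Fast $(1\pm\epsilon)$-spectral approximation in a random order}\label{sec:main}

\subsection{Algorithm}

If $n<d$ we keep every row, so assume $n\ge d$.
Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_K$ with $|I_k|=2^k$, except that the last block may be shorter.
Then $K\le\log_2(n+1)\le n$.
Set
\[
c=3\epsilon^{-2}\log(9d/\delta)=\Oh(\epsilon^{-2}\log d),\qquad q=\lceil24\log(12n/\delta)\rceil=\Oh(\log n).
\]
Algorithm~\ref{alg} tosses two independent coins for each row.
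The \emph{output coin} decides whether the row is kept, and the \emph{internal coin} decides whether it enters the next scoring matrix.

\begin{algorithm}[htbp]
\caption{$\mathsf{SampleAndHalve}(\A,\epsilon)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\bH_0\leftarrow\bO$, and $\tA\leftarrow$ the empty matrix.
\FOR{$k=1,\dots,K$}
  \STATE Build a fresh estimator $u$ for $\bH_{k-1}$ by Lemma~\ref{lem:est}, and set $\bS_k\leftarrow\bO$.
  \FOR{$j\in I_k$}
    \STATE $u_j\leftarrow u(\va_j)$.
    \STATE Output coin: with probability $p_j=\min(cu_j,1)$, append $\va_j^\top/\sqrt{p_j}$ to $\tA$.
    \STATE Internal coin: with probability $p'_j=\min(qu_j,1)$, add $\va_j\va_j^\top/p'_j$ to $\bS_k$.
  \ENDFOR
  \STATE $\bH_k\leftarrow\frac12(\bH_{k-1}+\bS_k)$.
\ENDFOR
\RETURN $\tA$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $\B_0=\bO$, and define
\[
\B_k=\sum_{j\in I_k}\va_j\va_j^\top,\qquad Z=\sum_{k=1}^K\sum_{j\in I_k}\tau(\va_j,\B_{k-1}).
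\]
The number $Z$ depends only on the ordered input.
We first show that the algorithm is correct for every order, with a cost governed by $Z$.
We then bound $Z$ for a random order.

\subsubsection{Spectral Approximation}

\begin{lemma}\label{lem:correct}
For every $\A$, with probability at least $1-\delta$, the matrix $\tA$ is a $(1\pm\epsilon)$-spectral approximation for $\A$ with at most $c(1+48Z)$ rows, and the internal coins select at most $q(K+48Z)$ rows.
\end{lemma}

\begin{proof}
Consider block $k$, and condition on the earlier blocks.
By Lemma~\ref{lem:est}, each $j\in I_k$ satisfies
\begin{equation}\label{eq:est}
\tau(\va_j,\bH_{k-1})\le u_j\le6\tau(\va_j,\bH_{k-1})
\end{equation}
except with probability $4e^{-q/24}\le\delta/(3n)$.
Condition also on an estimator for which \eqref{eq:est} holds throughout the block.
The numbers $u_j$, $j\in I_k$, are now fixed, and the definition of $\tau$ gives
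\begin{equation}\label{eq:dom}
\va_j\va_j^\top\preceq u_j(\bH_{k-1}+\va_j\va_j^\top)\preceq u_j(\bH_{k-1}+\B_k).
\end{equation}
Apply Lemma~\ref{lem:sample} to the internal coins of the block, with $(\bH_{k-1},q,1/2)$ in place of $(\bH,c,\epsilon)$.
Except with probability $3de^{-q/12}\le\delta/(3n)$, they select at most $q(1+2\sum_{j\in I_k}u_j)$ rows and, after the halving,
\begin{equation}\label{eq:half}
\tfrac14(\bH_{k-1}+\B_k)\preceq\bH_k\preceq\tfrac34(\bH_{k-1}+\B_k).
\end{equation}
With probability at least $1-2\delta/3$, all of this holds in every block.
Assume that it does.

The upper bound in \eqref{eq:half} gives $\bH_k\preceq\B_1+\dots+\B_k$ by induction.
Hence \eqref{eq:dom} yields $\va_j\va_j^\top\preceq u_j\A^\top\A$ for all $j$.
The lower bound gives $\B_k\preceq4\bH_k$.
Hence \eqref{eq:est} and Lemma~\ref{lem:score}(i) yield $\sum_ju_j\le24Z$, which proves the bound for the internal coins.

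The output coins have no influence on any $u_j$.
We may therefore fix all other random choices and apply Lemma~\ref{lem:sample} to the output coins of the whole stream, with $\bH=\bO$.
This gives both claims about $\tA$, except with probability $3de^{-c\epsilon^2/3}=\delta/3$.
\end{proof}

\subsubsection{Approximation size}

A random sequence is \emph{exchangeable} if permuting its terms does not change its distribution.
In a random order, the rows in any fixed set of positions are exchangeable.

\begin{lemma}\label{lem:swap}
Let $1\le\ell\le h$, let $\vb_1,\dots,\vb_{2h+\ell}\in\R^d$ be exchangeable, and put $\bG_i=\sum_{j\le i}\vb_j\vb_j^\top$.
Then $Y=\sum_{j>2h}\tau(\vb_j,\bG_{2h})$ satisfies $\E e^{Y/4}\le e^{2d}$.
\end{lemma}

\begin{proof}
For $h<i\le h+\ell$, score $\vb_i$ and its partner $\vb_{i+h}$ against the same matrix:
\[
x_i=\tau(\vb_i,\bG_{i-1})=\vb_i^\top\bG_i^+\vb_i,\qquad y_i=\tau(\vb_{i+h},\bG_{i-1}).
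\]
Since $\bG_{i-1}\preceq\bG_{2h}$, Lemma~\ref{lem:score}(i) gives $Y\le\sum_iy_i$.

\emph{The $x_i$ are small.}
Condition on $\bG_i$ and on all $\vb_j$ with $j>i$.
This fixes every $x_j$ with $j>i$ and leaves $\vb_1,\dots,\vb_i$ exchangeable.
So $\vb_i\vb_i^\top$ has conditional mean $\bG_i/i$, and $x_i$ has conditional mean $\mathrm{tr}(\bG_i^+\bG_i)/i\le d/h$.
As $e^{3x/2}\le1+4x$ on $[0,1]$, the conditional mean of $e^{3x_i/2}$ is at most $e^{4d/h}$.
Removing the factors one at a time, smallest $i$ first, we get
\begin{equation}\label{eq:back}
\E\prod_ie^{3x_i/2}\le e^{4d}.
\end{equation}

\emph{The $y_i$ are not much larger.}
Condition instead on $\vb_1,\dots,\vb_{i-1}$ and on the partners $\vb_{j+h}$ with $h<j<i$.
This fixes $\bG_{i-1}$ and every $x_j,y_j$ with $j<i$.
Swapping $\vb_i$ with $\vb_{i+h}$ preserves the conditional distribution and swaps $x_i$ with $y_i$.
So $e^{(y_i-3x_i)/2}$ has the same conditional mean as
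\[
\frac{e^{(y_i-3x_i)/2}+e^{(x_i-3y_i)/2}}2=e^{-(x_i+y_i)/2}\cosh(y_i-x_i)\le1 .
\]
The inequality holds because $\cosh z\le e^{z^2/2}$ and $(y-x)^2\le x+y$ for $x,y\in[0,1]$.
Removing the factors one at a time, largest $i$ first, we get
\begin{equation}\label{eq:forward}
\E\prod_ie^{(y_i-3x_i)/2}\le1.
\end{equation}

The geometric mean of the products in \eqref{eq:back} and \eqref{eq:forward} is $\prod_ie^{y_i/4}$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:Z}
For a uniformly random order, $Z\le16(\gamma+2)dK$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Cut each block $I_k$ into four pieces, possibly empty, of at most $\lceil2^{k-2}\rceil$ rows.
Let $Y_1,\dots,Y_{4K}$ be the contributions of the pieces to $Z$.
Each of them satisfies $\E e^{Y_s/4}\le e^{2d}$.
Indeed, $Y_s\le1$ if the piece is empty or $k=1$.
Otherwise, apply Lemma~\ref{lem:swap} with $h=2^{k-2}$ to the $2h$ rows of $I_{k-1}$ followed by the piece.
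By convexity,
\[
\E e^{Z/(16K)}\le\frac1{4K}\sum_{s=1}^{4K}\E e^{Y_s/4}\le e^{2d}.
\]
Markov's inequality bounds the failure probability by $e^{-\gamma d}\le\delta$.
\end{proof}

\subsubsection{Running time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:Z}, all but a $\delta$ fraction of the orderings have $Z=\Oh(d\log n)$.
Fix such an ordering.
By Lemma~\ref{lem:correct}, with probability at least $1-\delta$, claims (i) and (ii) hold and the internal coins select $N=\Oh(d\log^2n)$ rows.
We check (iii) on this event.

Building the estimators and forming the matrices $\bH_k$ takes $\Oh(K(d^\omega+qd^2))$ time.
Scoring and writing rows takes $\Oh(q\,\nnz(\A))$ time.
To form $\bS_k$, collect the selected rows $\va_j^\top/\sqrt{p'_j}$ in a buffer $\M$ of $d$ rows.
When the buffer fills or the block ends, add $\M^\top\M$ to $\bS_k$ and empty the buffer.
This delays no decision, since $\bS_k$ is read only at the end of the block, and it takes $\Oh((N/d+K)d^\omega)$ time in total.
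Since $K,q=\Oh(\log n)$, these costs add up to $\Oh(\nnz(\A)\log n+d^\omega\log^2n)$.

The algorithm never reads $\tA$.
Its working memory holds $\bH_{k-1}$, $\bS_k$, the buffer and one estimator, which is $\Oh(d+\log n)$ rows.
\end{proof}

\begin{thebibliography}{BDM+20}

\bibitem[Ach03]{Ach03}
D.~Achlioptas.
Database-friendly random projections: Johnson--Lindenstrauss with binary coins.
\emph{J. Comput. Syst. Sci.}, 66(4):671--687, 2003.

\bibitem[ACSZ23]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence.
In \emph{FOCS}, 2023. arXiv:2304.09167.

\bibitem[BDM+20]{BDM20}
V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff, and S.~Zhou.
Near optimal linear algebra in the online and sliding window models.
In \emph{FOCS}, 2020. arXiv:1805.03765.

\bibitem[BH74]{BH74}
J.~R. Bunch and J.~E. Hopcroft.
Triangular factorization and inversion by fast matrix multiplication.
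\emph{Math. Comp.}, 28:231--236, 1974.

\bibitem[CLM+15]{CLM15}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem[CMP16]{CMP16}
M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling.
In \emph{APPROX}, 2016. Journal version: \emph{Theory of Computing}, 16(15):1--25, 2020.

\bibitem[dlP99]{dlP99}
V.~H. de la Pe\~na.
A general class of exponential inequalities for martingales and ratios.
\emph{Ann. Probab.}, 27(1):537--564, 1999.

\bibitem[GK19]{GK19}
M.~Gohda and N.~Kakimura.
Online spectral approximation in random order streams.
arXiv:1911.08800, 2019.

\bibitem[GKP+26]{GKP26}
G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein.
An online sparsification algorithm from the book.
arXiv:2607.23098, 2026.

\bibitem[SS11]{SS11}
D.~A. Spielman and N.~Srivastava.
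Graph sparsification by effective resistances.
\emph{SIAM J. Comput.}, 40(6):1913--1926, 2011.

\bibitem[ST04]{ST04}
D.~A. Spielman and S.-H. Teng.
Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems.
In \emph{STOC}, 2004.

\bibitem[Tro12]{Tro12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem[WY23]{WY23}
D.~P. Woodruff and T.~Yasuda.
Online Lewis weight sampling.
In \emph{SODA}, 2023. arXiv:2207.08268.

\end{thebibliography}

\end{document}
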